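# Cardinality Sparsity: Exponentially Small Sample Savings in Uniform Recovery with Pairwise $\ell_1$-Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameter vector is cardinality sparse if its $p$ entries take only $k$ distinct values. The usual convex way to exploit this structure is an $\ell_1$-penalty on pairwise differences. We ask how many samples such a penalty needs to recover *every* $k$-valued vector in a noiseless linear model, when the design and the weights of the pairs are both chosen optimally. Although $2k-1$ samples identify the vector, we prove that pairwise $\ell_1$-regularizers need almost $p$ samples. As $k\to\infty$, they save at most a fraction $2^{-k+o(k)}$ of the $p$ samples, uniformly in $p$. We also construct explicit weights and designs that save $\lfloor p/N_k\rfloor$ samples, where $N_k=\lceil (k+5)^3e^{k+5}\rceil$. The optimal saving is therefore exponentially small in $k$, with a base between $2$ and $e$ once $p\ge N_k$. With equal weights and $k\geq2$, no sample can be saved at all.

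## 1 Introduction

High-dimensional regression needs structure. The best understood structure is a small number of nonzero coefficients. Here convexity costs little: with a suitable design, $\ell_1$-minimization recovers all vectors in $\mathbb R^p$ with $k$ nonzero entries from order $k\log(ep/k)$ samples (Candès et al., 2006; Foucart & Rauhut, 2013).

Mohaddes & Lederer (2025) propose to count distinct values instead, and they call this *cardinality sparsity*. Their regularizer applies the $\ell_1$-norm to all pairwise differences, and they also consider weighted blocks. Related penalties appear in the fused lasso (Tibshirani et al., 2005), OSCAR (Bondell & Reich, 2008), and the clustered lasso (She, 2010). Mohaddes and Lederer prove in-sample prediction bounds that parallel those for standard sparsity.

However, those bounds do not involve the number of distinct values $k$. They leave open whether a better analysis, better weights, or a better design could turn a small $k$ into a small sample size. Dimension counting suggests that this is possible. Differences of $k$-valued vectors lie in finitely many subspaces of dimension at most $2k-1$, so $2k-1$ generic samples determine every such vector.

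This paper shows how much of that potential pairwise $\ell_1$-regularizers can realize. Let $n^*[p,k]$ be the smallest number of noiseless samples from which some design and some such regularizer recover all $k$-valued vectors. We prove that
$$
e^{-k-o(k)}~\le~\frac{p-n^*[p,k]}{p}~\le~2^{-k+o(k)}\qquad\text{as }k\to\infty .
$$
The right inequality holds for all $p$, and the left one for $p\ge N_k$. The weights may depend on the design, but not on the responses.

Earlier results concern particular penalties or other notions of recovery. Cai & Xu (2015) show that total variation on a chain needs at least order $\sqrt{ps}$ Gaussian samples for signals with $s$ jumps. Hütter & Rigollet (2016) study denoising on the complete graph, and note that their sparsity bound is uninformative for two large clusters. Keiper et al. (2017) treat known alphabets, with sample bounds for a fixed signal and a Gaussian design. Giryes et al. (2015) bound the noise amplification of arbitrary estimators in analysis models, which does not exclude exact recovery. Traonmilin et al. (2021) compare convex regularizers through their descent cones. We know of no earlier determination of the sample size when both the weights and the design are optimized.

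The closest mathematical work concerns acyclic digraphs. Charikar et al. (2007) show by Fourier analysis that, on $N$ vertices, the advantage of an ordering over a random one is at most $O(\log N)$ times the cut norm. They also give a matching example. Guruswami et al. (2011) build on that example to study orderings with few levels, and Ai et al. (2023) study weighted directed cuts. In our setting, these results speak about one vector in the kernel of the design. Applied to a sparse kernel vector, the inequality of Charikar et al. gives a lower bound of order $\min\{p,e^{ck}\}$ for some $c>0$, which stops growing with $p$. We borrow from these works the idea of periodic labels at a random scale, and the idea of spreading weight over many scales. Our lower bound has to use the dimension of the whole kernel.

We make three contributions:

- We prove that, for every $b<2$ and all sufficiently large $k$, every design and every pairwise $\ell_1$-regularizer need at least $(1-b^{-k})p$ samples to recover all $k$-valued vectors.
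- We construct weights and a design that save $\lfloor p/N_k\rfloor$ samples. The proof rests on an entropy inequality for the Hilbert kernel.
- We deduce that, for large $p$, the largest $k$ for which even one sample can be saved lies between $(1-o(1))\log p$ and $(1+o(1))\log_2p$.

Section 2 defines the model and reduces recovery to a labeling problem. Section 3 states the main results. Appendix A collects technical results, and Appendix B contains all proofs. Throughout, $\log$ is the natural logarithm, $[k]:=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean norm.

## 2 Cardinality Sparsity and Pairwise Regularizers

We consider a design $X\in\mathbb R^{n\times p}$ and the set
$$
\mathcal S_k:=\bigl\{\theta\in\mathbb R^p:\ \#\{\theta_1,\dots,\theta_p\}\le k\bigr\}.
$$

**Definition 1 (Pairwise regularizer).** A *pairwise regularizer* is a function
$$
\mathfrak h[\theta]:=\mathfrak f[\theta]+\|B\theta\|_1,\qquad \mathfrak f[\theta]:=\sum_{i<j}w_{ij}|\theta_i-\theta_j|,
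$$
where $w_{ij}\ge0$ and no row of the matrix $B$ sums to zero. The second term may be absent.

This class contains the regularizer $\|G\theta\|_1+\nu\|\Pi_G\theta\|_1$ of Mohaddes & Lederer (2025) for every weighted difference matrix $G$. Indeed, the projection $\Pi_G$ onto $\ker G$ averages over the connected components of the weighted graph, so its rows sum to one. The class also contains the fused lasso on any graph, the clustered lasso, and OSCAR.

**Definition 2 (Uniform recovery).** The pair $(X,\mathfrak h)$ *recovers* $\mathcal S_k$ if every $\theta^*\in\mathcal S_k$ is the unique minimizer of $\mathfrak h[\theta]$ subject to $X\theta=X\theta^*$. We write $n^*[p,k]$ for the smallest $n$ for which such a pair exists, with $\mathfrak h$ a pairwise regularizer.

**Example 1.** Let $p=4$, let all weights be one, and let $\ker X$ be spanned by $\delta=(-7,-3,1,9)^\top$. The entries of $\delta$ are distinct, and no two of them have the same sum as the other two. Hence $\delta$ is not a difference of two-valued vectors, and $X$ is injective on $\mathcal S_2$. Yet for $\theta^*=(0,0,1,1)^\top$ and small $\varepsilon>0$, we have $\mathfrak f[\theta^*-\varepsilon\delta]=4-28\varepsilon<\mathfrak f[\theta^*]$, while the mean is unchanged. The regularizer $\mathfrak f[\theta]+\nu\|\Pi_G\theta\|_1$ thus fails for every $\nu$.

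To describe such failures in general, we define for a labeling $x\in[k]^p$ and $\delta\in\mathbb R^p$
$$
D[x,\delta]:=\sum_{i<j}w_{ij}\Bigl((\delta_j-\delta_i)\operatorname{sign}(x_j-x_i)-|\delta_j-\delta_i|\,\mathbf 1\{x_i=x_j\}\Bigr).
$$
A pair contributes $+w_{ij}|\delta_j-\delta_i|$ if $x$ orders it strictly in the same way as $\delta$. Otherwise it contributes $-w_{ij}|\delta_j-\delta_i|$.

**Lemma 1 (Null-space condition).** If $(X,\mathfrak h)$ recovers $\mathcal S_k$, then
$$
D[x,\delta]<0\qquad\text{for all }x\in[k]^p\text{ and }\delta\in\ker X\setminus\{0\}.\tag{1}
$$
Conversely, (1) implies recovery if $B$ vanishes on $\ker X$.

Two elementary bounds follow.

**Proposition 1 (Equal weights and small $k$).** Assume that $(X,\mathfrak h)$ recovers $\mathcal S_k$.

1. If $k\ge2$ and all weights $w_{ij}$ are equal, then $n\ge p$.
2. If $k\ge3$, then $n\ge p/2$, whatever the weights.

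The equally weighted regularizer of Mohaddes & Lederer (2025) therefore saves no sample in uniform recovery. The next section determines what unequal weights can achieve.

## 3 Sample Sizes for Uniform Recovery

### 3.1 A General Lower Bound

**Theorem 1 (Lower bound for all weights and designs).** For every $b\in(1,2)$, there is a $k_0$ with the following property. If $k\ge k_0$, $\mathfrak h$ is a pairwise regularizer, and $(X,\mathfrak h)$ recovers $\mathcal S_k$, then
$$
\dim\ker X\le b^{-k}p,\qquad\text{and hence}\qquad n\ge(1-b^{-k})\,p .
$$

The constant $k_0$ depends only on $b$, and the theorem makes no assumption on $p$, on the design, or on the weights.

The proof has two parts. First, $k$ random labels can order about $2^k$ coordinates so that every pair is ordered correctly with probability above $1/2$. Second, a large kernel contains a random vector for which almost all of the weight lies on pairs of two kinds. Pairs of the first kind fall inside clusters that are small enough for the first part. Pairs of the second kind are handled by a single periodic labeling.

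### 3.2 A Construction with an Exponentially Small Saving

Set $L:=k+5$, $Y:=e^L$, $Z:=L^2Y$, and $N:=N_k=\lceil L^3e^L\rceil$. For $r>0$ and $1\le i<j\le N$, define
$$
a(r):=\int_1^Y\Bigl(\frac r{r^2+y^2}-\frac r{r^2+Z^2}\Bigr)\frac{dy}y,\qquad a_{ij}:=\int_{i-1}^i\int_{j-1}^ja(t'-t)\,dt'\,dt .\tag{2}
$$
These numbers are positive. For $1\ll r\ll Y$, the function $a(r)$ is about $(\log r)/r$.

Split the coordinates into $\lfloor p/N\rfloor$ blocks of size $N$ and a remainder. Give the $i$th and $j$th coordinates of a block the weight $w_{ij}:=a_{ij}/(j-i)$, and give all other pairs weight zero. Let $G$ be the corresponding weighted difference matrix. For each block, take the vector whose $i$th entry in that block is $i-(N+1)/2$ and which vanishes elsewhere. Let $\mathcal K$ be the span of these vectors.

**Theorem 2 (Upper bound).** Let $k\ge1$ and $\nu>0$. Every design with kernel $\mathcal K$ recovers $\mathcal S_k$ with the regularizer $\|G\theta\|_1+\nu\|\Pi_G\theta\|_1$. In particular,
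$$
n^*[p,k]\le p-\lfloor p/N_k\rfloor .
$$

The exponential dependence on $k$ in Theorem 1 is thus correct, and the base $2$ cannot be replaced by any number larger than $e$.

**Corollary 1 (Threshold for saving one sample).** Let $\varepsilon>0$, and let $p$ be sufficiently large. If $k\le\log p-4\log\log p$, then $n^*[p,k]<p$. If $k\ge(1+\varepsilon)\log_2p$, then $n^*[p,k]=p$.

### 3.3 Further Insights into Regularized Least Squares

A failure of noiseless recovery cannot be repaired by tuning.

**Corollary 2 (Unbounded estimation error).** Let $\mathfrak h$ be a pairwise regularizer, and assume that $(X,\mathfrak h)$ does not recover $\mathcal S_k$. Then there are $\theta^*\in\mathcal S_k$ and $c>0$ such that, for all $t>0$, $\lambda>0$, and $y\in\mathbb R^n$, some minimizer $\hat\theta$ of
$$
\|y-X\theta\|^2+\lambda\,\mathfrak h[\theta]
$$
satisfies $\|\hat\theta-t\theta^*\|\ge ct$.

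Taking $y=tX\theta^*+\text{noise}$ shows that, below the sample size of Theorem 1, the worst-case estimation error over $\mathcal S_k$ is infinite at every noise level. This is compatible with the bounds of Mohaddes & Lederer (2025), which concern in-sample prediction.

Our results do not cover the recovery of typical vectors, weights computed from the responses, nonconvex penalties, or higher-order differences. We also leave open the exact base between $2$ and $e$, and the order of $n^*[p,2]$.

## A Appendix: Technical Results

Lemmas 2–5 serve Theorem 1, and Lemmas 6 and 7 serve Theorem 2.

### Random Labels

Let $\zeta\in\mathbb C$ with $|\zeta|<1$. A *label drawn from* $\zeta$ is $1+\lfloor kt\rfloor$, where $t\in[0,1)$ has the Poisson density $1+2\operatorname{Re}\sum_{l\ge1}\bar\zeta^{\,l}e^{2\pi\mathrm ilt}$. We define
$$
\mathsf b(\zeta,\zeta'):=\frac2\pi\operatorname{Im}\sum_{l\ge1}\frac{(\bar\zeta\zeta')^l}l,\qquad \mathsf q(\zeta,\zeta'):=\operatorname{Re}\frac{1+\bar\zeta\zeta'}{1-\bar\zeta\zeta'} .
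$$
Both functions are harmonic in each argument.

**Lemma 2 (Labels from the disk).** Let $(\zeta,\zeta')$ be random with $|\zeta|,|\zeta'|\le r<1$, and assume that its law is invariant under common rotations. Given $(\zeta,\zeta')$, draw labels $x,x'$ from them independently. Then both labels are uniform on $[k]$, and
$$
\mathbb E\operatorname{sign}(x'-x)=\mathbb E\,\mathsf b(\zeta,\zeta')+O_r(k^{-2}),\qquad\mathbb P\{x=x'\}=\frac{\mathbb E\,\mathsf q(\zeta,\zeta')}k+O_r(k^{-2}).
$$

**Lemma 3 (Ordering exponentially many points).** For every $\gamma\in(0,\log2)$, there is an $\eta>0$ such that the following holds for all sufficiently large $k$ and all $Q\le e^{\gamma k}$. There is a random $x\in[k]^Q$ with uniform marginals such that
$$
\mathbb E\bigl[\operatorname{sign}(x_j-x_i)-\mathbf 1\{x_i=x_j\}\bigr]\ge\eta/k\qquad\text{for all }i<j .
$$

The labels come from nested Möbius maps, as in Schur's algorithm for bounded analytic functions.

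### Random Partitions

Let $u_1,\dots,u_p\in\mathbb R^d$. We call a pair $i<j$ *$(Q,R)$-close* if at most $Q$ indices $l$ satisfy $\|u_l-u_i\|\le R\|u_j-u_i\|$.

**Lemma 4 (Small clusters).** Let $Q\ge2$ be an integer and $R\ge4$. There is a random partition of $[p]$ into parts of size at most $Q$ that separates each $(Q,R)$-close pair with probability at most $17\sqrt{\log Q}/R+1/Q$.

This is a local form of the Euclidean partitions of Charikar et al. (1998). The proof uses the correlated sampling of Kleinberg & Tardos (2002).

### Geometry of a Large Kernel

For $v_1,\dots,v_p\in\mathbb R^d$, put $u_i:=v_i/\|v_i\|$, with $u_i:=0$ if $v_i=0$. Also put $m_{ij}:=\|v_i\|+\|v_j\|$ and $\alpha_{ij}:=\|u_j-u_i\|$. Then
$$
\langle v_j-v_i,u_j-u_i\rangle\ge m_{ij}\alpha_{ij}^2/2\qquad\text{and}\qquad m_{ij}\alpha_{ij}\le2\|v_j-v_i\| .\tag{3}
$$
The first relation is an identity for nonzero vectors and is immediate otherwise. The second follows from it by the Cauchy–Schwarz inequality (Dunkl & Williams, 1964).

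**Lemma 5 (Local and wide pairs).** Assume that $\mathfrak f$ is a norm on a subspace $\mathcal K\subset\mathbb R^p$ of dimension $d\ge1$. Let $Q,T\ge1$ be integers and $R\ge1$. There are vectors $v_i\in\mathbb R^d$ and numbers $\ell_{ij}\ge\|v_j-v_i\|$ such that $\sum_{i<j}w_{ij}\ell_{ij}=d$ and $(\langle v_i,g\rangle)_{i\in[p]}\in\mathcal K$ for all $g\in\mathbb R^d$, with the following property. Call a pair

- *local* if $\|v_j-v_i\|\ge\ell_{ij}/2$ and the pair is $(Q,R)$-close for $u_1,\dots,u_p$;
- *wide* if $m_{ij}\le4R\ell_{ij}$ and $m_{ij}\alpha_{ij}\ge\ell_{ij}/(4R)$.

Then the sum of $w_{ij}\ell_{ij}$ over the pairs that are neither local nor wide is at most $2pd/(QT)+4T/3$.

The proof combines the change of density of Lewis (1978) with conditioning on a random number of random coordinates, a device used by Barak et al. (2011), among others.

### An Entropy Inequality

Let $x:\mathbb R\to[k]$ be a periodic step function, and let $\langle\cdot\rangle$ denote the average over $t$ in one period. Define
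$$
b(r):=\bigl\langle\operatorname{sign}(x(t+r)-x(t))\bigr\rangle,\quad q(r):=\bigl\langle\mathbf 1\{x(t+r)=x(t)\}\bigr\rangle,\quad \chi(y):=\frac2\pi\int_0^\infty\frac{y\,q(r)}{r^2+y^2}\,dr .
$$

**Lemma 6 (Ordering gains are bounded by ties).** For $0<y\le Z$,
$$
\int_0^\infty\Bigl(\frac r{r^2+y^2}-\frac r{r^2+Z^2}\Bigr)b(r)\,dr\le\log\bigl(k\chi(y)\bigr).
$$

**Lemma 7 (One block).** The numbers in (2) satisfy, for every $x\in[k]^N$,
$$
\Sigma[x]:=\sum_{i<j}a_{ij}\bigl(\operatorname{sign}(x_j-x_i)-\mathbf 1\{x_i=x_j\}\bigr)<0 .
$$

## B Appendix: Proofs

### Proof of Lemma 1

For small $\varepsilon>0$, we have $\mathfrak f[x-\varepsilon\delta]=\mathfrak f[x]-\varepsilon D[x,\delta]$. Let $x^\pm:=x\pm t(1,\dots,1)^\top\in\mathcal S_k$. For large $t$, the entries of $Bx^+$ and $Bx^-$ are nonzero and have opposite signs, because no row of $B$ sums to zero. The contributions of $B$ then cancel in the sum
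$$
\bigl(\mathfrak h[x^+-\varepsilon\delta]-\mathfrak h[x^+]\bigr)+\bigl(\mathfrak h[x^--\varepsilon\delta]-\mathfrak h[x^-]\bigr)=-2\varepsilon D[x,\delta]
$$
for small $\varepsilon$. Recovery makes both brackets positive, which gives (1).

Conversely, let $\theta^*\in\mathcal S_k$, and let $x\in[k]^p$ have the same order pattern. If $B\delta=0$, convexity gives $\mathfrak h[\theta^*-\delta]\ge\mathfrak h[\theta^*]-D[x,\delta]$. Hence (1) implies recovery. ∎

### Proof of Proposition 1

1\. Suppose that $\delta\in\ker X\setminus\{0\}$, and reorder the coordinates so that $\delta_1\le\dots\le\delta_p$. Give label $1$ to the first $s:=\lfloor p/2\rfloor$ coordinates and label $2$ to the others. The gap $\delta_{t+1}-\delta_t$ is spanned by $t(p-t)$ pairs. Of these, $t(p-s)$ have different labels if $t\le s$, and $s(p-t)$ have different labels if $t>s$. In both cases this is at least half. Hence $D[x,\delta]\ge0$, which contradicts (1).

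2\. Let $S$ be the larger side of a maximum cut of the weighted graph. Every $j\in S$ has at least as much weight to $S^c$ as to $S$; write this as $w(j,S^c)\ge w(j,S)$. If $n<p/2$, some $\delta\in\ker X\setminus\{0\}$ is supported on $S$. With $x_i:=2+\operatorname{sign}\delta_i$, we get
$$
D[x,\delta]\ge\sum_{j\in S}|\delta_j|\bigl(w(j,S^c)-w(j,S)\bigr)\ge0,
$$
which again contradicts (1). ∎

### Proof of Lemma 2

Let $t,t'$ be the underlying points of $[0,1)$. By rotation invariance, their joint density is $\psi(t'-t)$, where
$$
\psi(s)=1+2\operatorname{Re}\sum_{l\ge1}\mathbb E\bigl[(\zeta\bar\zeta')^l\bigr]e^{2\pi\mathrm ils}.
$$
The marginals are therefore uniform, $\psi(0)=\mathbb E\,\mathsf q$, and $\psi$ has Lipschitz constant $O_r(1)$. Since $\int_0^1(1-2s)e^{2\pi\mathrm ils}ds=\mathrm i/(\pi l)$, we obtain
$$
\mathbb E\operatorname{sign}(t'-t)=\int_0^1(1-2s)\psi(s)\,ds=\mathbb E\,\mathsf b .
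$$
The event $\{x=x'\}$ consists of $k$ diagonal squares of total area $1/k$, on which the density is $\psi(0)+O_r(1/k)$. This gives the formula for ties. By symmetry, the constant $\psi(0)$ contributes nothing to the integral of $\operatorname{sign}(t'-t)$ over these squares. Replacing $(t,t')$ by $(x,x')$ thus changes the mean sign by $O_r(k^{-2})$. ∎

### Proof of Lemma 3

*Construction.* We have $\int_1^\infty d\kappa/(\kappa(2\kappa-1))=\log2>\gamma$. We can therefore fix $1=\kappa_0<\dots<\kappa_M$, lengths $\lambda_m>0$, and $\eta>0$ such that
$$
\frac{\log(\kappa_m/\kappa_{m-1})}{\lambda_m}\ge2\kappa_m-1+2\eta\quad\text{for all }m\in[M],\qquad\Lambda:=\sum_m\lambda_m>\gamma.\tag{4}
$$
Implied constants below depend only on these choices. Put $r_m:=(1-1/\kappa_m)^{1/2}$. For $|\zeta|=r_{m-1}$, define
$$
\Psi_m(\zeta,z):=r_m\,\frac{z+\zeta/r_m}{1+\bar\zeta z/r_m}.
$$
This function is holomorphic in $z$ near the closed unit disk. It sends $0$ to $\zeta$ and the unit circle to the circle of radius $r_m$. It also commutes with common rotations of $\zeta$ and $z$.

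Split $[0,\Lambda]$, from left to right, into intervals $I_M,\dots,I_1$ with $|I_m|=\lambda_m$. Draw $U\in[0,\Lambda-\gamma]$, $\sigma_m\in I_m$, and $\phi_m\in[0,2\pi)$ independently and uniformly. Set
$$
\xi_m:=e^{k(U-\sigma_m)},\qquad\zeta_j^0:=0,\qquad\zeta_j^m:=\Psi_m\bigl(\zeta_j^{m-1},e^{\mathrm i(\phi_m+\xi_mj)}\bigr).
$$
Draw the labels $x_j$ independently from $\zeta_j^M$. Lemma 2 applies to every pair conditionally on the frequencies $\xi_m$. In particular, the marginals are uniform.

*Reduction to one stage.* Fix $i<j$, and write $j-i=e^{ks}$ with $s\in[0,\gamma]$. The phase gap at stage $m$ is $\vartheta_m:=\xi_m(j-i)=e^{k(s+U-\sigma_m)}$. The averages of $\mathsf b(\zeta_i^M,\zeta_j^M)$ and $\mathsf q(\zeta_i^M,\zeta_j^M)$ over $\phi_1,\dots,\phi_M$ are smooth periodic functions of $(\vartheta_1,\dots,\vartheta_M)$ that do not depend on $k$.

Condition on $U$. Let $m$ satisfy $s+U\in I_m$, and let $\Delta$ be $k$ times the distance from $s+U$ to the nearer endpoint of $I_m$. The gaps are now independent, and $\vartheta_{m'}$ has density $1/(k\lambda_{m'}\vartheta)$ on an interval.

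- For $m'<m$, this interval lies in $(0,e^{-\Delta}]$. Hence $\mathbb E\,\vartheta_{m'}=O(e^{-\Delta}/k)$.
- For $m'>m$, it lies in $[e^\Delta,\infty)$. The density is monotone on the interval and at most $O(e^{-\Delta}/k)$. Hence $\vartheta_{m'}\bmod2\pi$ is within total variation $O(e^{-\Delta}/k)$ of the uniform law.

At a cost of $O(e^{-\Delta}/k)$, we may thus take the earlier gaps to be zero and the later gaps to be uniform. The earlier stages then give a common point $\zeta:=\zeta_i^{m-1}=\zeta_j^{m-1}$. The later stages use independent uniform phases for $i$ and $j$. By the mean value property in each argument, they do not change the expectations of $\mathsf b$ and $\mathsf q$.

*The remaining stage.* We have $\mathsf q(\zeta_i^m,\zeta_j^m)\le(1+r_m^2)/(1-r_m^2)=2\kappa_m-1$. Next, write $\Psi_m(\zeta,z)^l=\sum_{a\ge0}c_{l,a}z^a$. The moduli $|c_{l,a}|$ do not depend on the argument of $\zeta$. By Parseval's identity, the average of $\mathsf b(\zeta_i^m,\zeta_j^m)$ over $\phi_m$ is $\beta(\vartheta_m)$, where
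$$
\beta(\vartheta):=\frac2\pi\sum_{l,a\ge1}\frac{|c_{l,a}|^2}l\sin(a\vartheta).
$$
Using 1. $\int_0^\infty\sin(a\vartheta)\,d\vartheta/\vartheta=\pi/2$, with uniformly bounded partial integrals, and 2. $\sum_{a\ge1}|c_{l,a}|^2=r_m^{2l}-r_{m-1}^{2l}$, we find
$$
\int_0^\infty\beta(\vartheta)\frac{d\vartheta}\vartheta=\sum_{l\ge1}\frac{r_m^{2l}-r_{m-1}^{2l}}l=\log\frac{\kappa_m}{\kappa_{m-1}} .
$$
The support of $\vartheta_m$ contains $[e^{-\Delta},e^\Delta]$. Since $\beta$ is smooth, odd, and periodic, the two tails of this integral outside the support are $O(e^{-\Delta})$. Therefore
$$
\mathbb E\,\beta(\vartheta_m)=\frac{\log(\kappa_m/\kappa_{m-1})}{k\lambda_m}+O(e^{-\Delta}/k).
$$
Lemma 2 and (4) now give
$$
\mathbb E\bigl[\operatorname{sign}(x_j-x_i)-\mathbf 1\{x_i=x_j\}\bigm|U\bigr]\ge2\eta/k-O(e^{-\Delta}/k+k^{-2}).
$$
Finally, $\mathbb E\,e^{-\Delta}=O(1/k)$ because $U$ has a bounded density. The claim follows for large $k$. ∎

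### Proof of Lemma 4

We may assume $p>Q$. Let $r_i$ be the $(Q+1)$th smallest of the distances $\|u_l-u_i\|$, $l\in[p]$. The open ball of radius $r_i$ around $u_i$ contains at most $Q$ points, counted with multiplicity. Moreover, $|r_i-r_j|\le\|u_i-u_j\|$. Indices with $r_i=0$ become singletons. For the others, draw one uniform $U\in[0,1)$, and let $\rho_i\in(r_i/2,r_i]$ be the largest number of the form $2^{l+U}$, $l\in\mathbb Z$, that is at most $r_i$.

Let $f_i$ be the Gaussian density with mean $u_i$ and covariance $\sigma_i^2I$, where $\sigma_i:=\rho_i/(8\sqrt{\log Q})$. Take an independent unit-rate Poisson process of points $(z,s,t)\in\mathbb R^d\times\mathbb R_+^2$. Let $\pi_i$ be the point with the smallest $t$ among those with $s\le f_i(z)$. Given $U$,
$$
\mathbb P\{\pi_i=\pi_j\}=\frac{\int\min\{f_i,f_j\}}{\int\max\{f_i,f_j\}} .
$$
If $\rho_i=\rho_j$ and $\alpha:=\|u_i-u_j\|$, the numerator is $2\Phi(-\alpha/(2\sigma_i))$, where $\Phi$ is the standard normal distribution function. The denominator is $2$ minus the numerator. Hence
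$$
\mathbb P\{\pi_i\ne\pi_j\}\le\frac{2\alpha}{\sqrt{2\pi}\,\sigma_i},\qquad\mathbb P\{\pi_i=\pi_j\}\le e^{-\alpha^2/(8\sigma_i^2)} .\tag{5}
$$
Join $i$ and $j$ if $\rho_i=\rho_j$, $\pi_i=\pi_j$, and $\|u_i-u_j\|<\rho_i/2$. The parts are the connected components, except that components of size larger than $Q$ are broken into singletons.

A close pair satisfies $\alpha<r_i/R<\rho_i/2$. It has $\rho_i\ne\rho_j$ with probability at most $|\log_2(r_j/r_i)|\le3/R$. By (5), it has equal $\rho$ but different $\pi$ with probability at most $13\sqrt{\log Q}/R$.

It remains to bound the probability that the component of $i$ is broken. For this to happen, the component must leave the open ball of radius $\rho_i/2$ around $u_i$. Its steps are shorter than $\rho_i/2$, so it contains an index $l$ with $\rho_i/2\le\|u_l-u_i\|<\rho_i$, $\rho_l=\rho_i$, and $\pi_l=\pi_i$. There are at most $Q$ candidates for $l$, and by (5) each has probability at most $Q^{-2}$. Adding the three bounds proves the lemma. ∎

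### Proof of Lemma 5

*Choice of coordinates.* Write $\mathcal K=\{(\langle v_i^0,g\rangle)_i:g\in\mathbb R^d\}$. Since $\mathfrak f$ is a norm on $\mathcal K$, the differences $v_j^0-v_i^0$ with $w_{ij}>0$ span $\mathbb R^d$. Maximize $\det A$ over the compact set of matrices with $\sum w_{ij}\|A(v_j^0-v_i^0)\|\le d$. Replace each $v_i^0$ by $Av_i^0$, and put $\ell_{ij}:=\|v_j^0-v_i^0\|$. From now on, we consider only pairs with $w_{ij}\ell_{ij}>0$. The Lagrange condition at the maximum reads
$$
\sum_{i<j}\frac{w_{ij}}{\ell_{ij}}(v_j^0-v_i^0)(v_j^0-v_i^0)^\top=I_d,\qquad\sum_{i<j}w_{ij}\ell_{ij}=d .\tag{6}
$$

*Conditioning.* Draw $z_1,z_2,\dots$ independently and uniformly from $[p]$. Let $P_t$ be the projection onto the orthogonal complement of $v_{z_1}^0,\dots,v_{z_t}^0$, and put $v_i^t:=P_tv_i^0$. At every time $t$, we have $\|v_j^t-v_i^t\|\le\ell_{ij}$ and $(\langle v_i^t,g\rangle)_i\in\mathcal K$. We show that some time $t<T$ and some outcome give the required vectors.

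Call a pair *dead* at time $t$ if $\|v_j^t-v_i^t\|<\ell_{ij}/2$. Call it *bad* if it is not dead, not local, and not wide. By (6),
$$
\sum_{i<j}w_{ij}\ell_{ij}\Bigl(1-\frac{\|v_j^t-v_i^t\|^2}{\ell_{ij}^2}\Bigr)=\operatorname{trace}(I-P_t)\le t .
$$
Every term is nonnegative, so the dead pairs carry weight at most $4T/3$.

Now fix a pair, and write $\ell$, $m^t$, and $\alpha^t$ for its quantities. Both $m^t$ and $\|v_j^t-v_i^t\|$ are nonincreasing in $t$. Say that a *hit* occurs at time $t$ if the pair is bad and $\|u^t_{z_{t+1}}-u_i^t\|\le R\alpha^t$. A bad pair is not close, so it is hit with conditional probability at least $Q/p$.

Since $P_{t+1}u^t_{z_{t+1}}=0$, a hit implies $\|P_{t+1}u_i^t\|\le R\alpha^t$ and $\|P_{t+1}u_j^t\|\le(R+1)\alpha^t$. Therefore
$$
m^{t+1}\le2R\,\alpha^tm^t .\tag{7}
$$
By (3) and (7), we have $m^t\le4R\ell$ at all times after the first hit. If the pair is bad at such a time, then $\alpha^tm^t<\ell/(4R)$, because it is not wide. By (7), a second hit gives $\|v_j^{t+1}-v_i^{t+1}\|\le m^{t+1}<\ell/2$, and the pair is dead from then on.

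Each pair is thus hit at most twice, and consequently
$$
\sum_{t<T}\mathbb P\{\text{the pair is bad at time }t\}\le2p/Q .
$$
We average over $t<T$ and sum with the weights $w_{ij}\ell_{ij}$. This gives a time and an outcome at which the bad pairs carry weight at most $2pd/(QT)$. ∎

### Proof of Theorem 1

Fix $\gamma\in(\log b,\log2)$, and let $\eta$ be as in Lemma 3. Put $Q:=\lfloor e^{\gamma k}\rfloor$, $R:=k^{3/4}$, and $d:=\dim\ker X$. Below, "large $k$" depends only on $\gamma$. We prove that $d<2k^2p/Q$, which is at most $b^{-k}p$ for large $k$.

Suppose first that $p\le Q$ and $\delta\in\ker X\setminus\{0\}$. Apply Lemma 3 to the coordinates in increasing order of $\delta$. Then $\mathbb E\,D[x,\delta]\ge\eta\,\mathfrak f[\delta]/k\ge0$, which contradicts (1). Hence $d=0$.

Now suppose that $p>Q$ and $d\ge2k^2p/Q$. Then $T:=\lceil kp/Q\rceil$ satisfies $d\ge kT$. Condition (1) with a constant labeling shows that $\mathfrak f$ is a norm on $\ker X$. Take $v_i$ and $\ell_{ij}$ from Lemma 5. Of the total weight $\sum w_{ij}\ell_{ij}=d$, the pairs that are neither local nor wide carry at most $4d/k$.

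Let $g$ be standard Gaussian in $\mathbb R^d$, and put $\delta_i:=\langle v_i,g\rangle$. Then $\delta\in\ker X$ and
$$
\mathbb E|\delta_j-\delta_i|=\sqrt{2/\pi}\,\|v_j-v_i\|\le\ell_{ij}.
$$
Pairs with $w_{ij}\ell_{ij}=0$ contribute nothing to $D$. For the other pairs, we define the *score* of a random labeling as
$$
\frac1{\ell_{ij}}\,\mathbb E\Bigl[(\delta_j-\delta_i)\operatorname{sign}(x_j-x_i)-|\delta_j-\delta_i|\,\mathbf 1\{x_i=x_j\}\Bigr].
$$

*First labeling.* Independently of $g$, partition the indices by applying Lemma 4 to $u_1,\dots,u_p$. In each part, apply Lemma 3 in increasing order of $\delta$, independently across the parts. Given $g$ and the partition, a pair inside a part contributes at least $\eta|\delta_j-\delta_i|/k$. A separated pair has independent uniform labels and contributes $-|\delta_j-\delta_i|/k$. Hence every score is at least $-1/k$.

A local pair is separated with probability $O(k^{-1/4})$, and it satisfies $\mathbb E|\delta_j-\delta_i|\ge0.39\,\ell_{ij}$. Its score is therefore at least $\eta/(4k)$ for large $k$.

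*Second labeling.* Draw a uniform phase $\phi$ and a frequency $\xi\in[1/2,32R^2]$ with density $1/(\xi\log(64R^2))$, independently of each other and of $g$. Draw the labels independently from
$$
\zeta_i:=\tfrac12\exp\bigl(\mathrm i(\phi+\xi\langle u_i,g\rangle)\bigr).
$$
Lemma 2 applies conditionally on $(g,\xi)$, with $\mathsf q\le5/3$ and
$$
\mathsf b(\zeta_i,\zeta_j)=\frac2\pi\sum_{l\ge1}\frac{4^{-l}}l\sin\bigl(l\xi\langle u_j-u_i,g\rangle\bigr).
$$
For large $k$, the ties and the error terms of Lemma 2 reduce the score by at most $2/k$. For the main term, we use 1. the Gaussian identity $\mathbb E[\langle v,g\rangle\sin\langle u,g\rangle]=\langle v,u\rangle e^{-\|u\|^2/2}$ and 2. inequality (3). They show that every $l$ contributes a nonnegative amount. Keeping only $l=1$, we find that the score is at least
$$
\frac{m_{ij}\alpha_{ij}}{4\pi\ell_{ij}}\;\mathbb E\Bigl[\xi\alpha_{ij}\,e^{-\xi^2\alpha_{ij}^2/2}\Bigr]-\frac2k .
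$$
In particular, every score is at least $-2/k$.

A wide pair has $1/(16R^2)\le\alpha_{ij}\le2$, so the range of $\xi\alpha_{ij}$ contains $[1,2]$. Its score is therefore at least $c/(R\log R)-2/k$, for an absolute constant $c>0$.

*Combination.* Use the second labeling with probability $k^{-1/8}$ and the first labeling otherwise. Every score is at least $-2/k$. Local pairs and wide pairs have scores at least
$$
(1-k^{-1/8})\frac\eta{4k}-2k^{-9/8}\qquad\text{and}\qquad\frac{c\,k^{-7/8}}{\log R}-\frac2k,
$$
respectively. Both quantities exceed $\eta/(8k)$ for large $k$. Summing with the weights $w_{ij}\ell_{ij}$ gives
$$
\mathbb E\,D[x,\delta]\ge d\Bigl(\Bigl(1-\frac4k\Bigr)\frac\eta{8k}-\frac8{k^2}\Bigr)>0
$$
for large $k$. Some outcome thus has $D[x,\delta]>0$, and in particular $\delta\ne0$. This contradicts (1). ∎

### Proof of Lemma 6

Discard the labels that do not occur. Let $f(t)$ be the indicator vector of the label $x(t)$, with Fourier series $\sum_\xi\hat f(\xi)e^{\mathrm i\xi t}$. Its harmonic extension
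$$
\mu(t,y):=\sum_\xi\hat f(\xi)e^{\mathrm i\xi t-|\xi|y}
$$
is a probability vector with positive entries for $y>0$. Define the bilinear form $\omega(\alpha,\beta):=\sum_{a<c}(\alpha_a\beta_c-\alpha_c\beta_a)$. Then $\operatorname{sign}(x(t+r)-x(t))=\omega(f(t),f(t+r))$.

Since $\omega$ is real and antisymmetric, we can write $\omega(\overline{\hat f(\xi)},\hat f(\xi))=-\mathrm i\beta_\xi/2$ with real $\beta_\xi=-\beta_{-\xi}$. By Parseval's identity, $\sum_\xi|\beta_\xi|<\infty$ and
$$
b(r)=\sum_{\xi>0}\beta_\xi\sin(\xi r),\qquad q(r)=\sum_\xi\|\hat f(\xi)\|^2\cos(\xi r).
$$
We introduce
$$
\Gamma(y):=\frac\pi2\sum_{\xi>0}\beta_\xi e^{-2\xi y},\qquad H(y):=\Bigl\langle\sum_a\mu_a\log(k\mu_a)\Bigr\rangle\in[0,\log k].
$$
For $\xi>0$, the integrals of $r\sin(\xi r)/(r^2+y^2)$ and $y\cos(\xi r)/(r^2+y^2)$ over $r\in(0,\infty)$ both equal $\frac\pi2e^{-\xi y}$. The left side of the lemma is therefore $\Gamma(y/2)-\Gamma(Z/2)$. Likewise, $\chi(y)=\langle\|\mu(\cdot,y/2)\|^2\rangle$.

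The Fourier series gives the first of the following identities. Harmonicity and periodicity give the second:
$$
\Gamma''(y)=-2\pi\bigl\langle\omega(\partial_y\mu,\partial_t\mu)\bigr\rangle,\qquad H''(y)=\Bigl\langle\sum_a\frac{\|\nabla\mu_a\|^2}{\mu_a}\Bigr\rangle .
$$
The planar vectors $\nabla\mu_1,\nabla\mu_2,\dots$ sum to zero, so they are the successive sides of a closed polygon. Up to sign, $\omega(\partial_y\mu,\partial_t\mu)$ is twice the signed area of this polygon. Using 1. the isoperimetric inequality $4\pi|\text{signed area}|\le\text{length}^2$, which holds for all closed rectifiable curves, and 2. the Cauchy–Schwarz inequality, we get
$$
2\pi\bigl|\omega(\partial_y\mu,\partial_t\mu)\bigr|\le\Bigl(\sum_a\|\nabla\mu_a\|\Bigr)^2\le\sum_a\frac{\|\nabla\mu_a\|^2}{\mu_a}.
$$
Hence $H-\Gamma$ is convex on $(0,\infty)$. It is also bounded, so it is nonincreasing. Together with Jensen's inequality, this gives
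$$
\Gamma(y/2)-\Gamma(Z/2)\le H(y/2)-H(Z/2)\le H(y/2)\le\log\bigl(k\chi(y)\bigr).\qquad∎
$$

### Proof of Lemma 7

*Passage to a periodic function.* Extend $x$ to the $N$-periodic function that equals $x_i$ on $[i-1,i)$. From (2), we have $a(r)\le r/2$ and
$$
\int_0^\infty r\,a(r)\,dr=\frac\pi2\int_1^Y(Z-y)\frac{dy}y\le\frac\pi2LZ\le\frac\pi2N .
$$
The quantity $N\int_0^\infty a\,(b-q)\,dr$ is an integral over all pairs $t\in[0,N)$, $t'>t$, of $\pm a(t'-t)$. It differs from $\Sigma[x]$ through two kinds of pairs. Pairs in the same unit interval have weight at most $N\int_0^1(1-r)\frac r2\,dr=N/12$. Pairs with $t'\ge N$ have weight at most $\int_0^\infty r\,a(r)\,dr$. Hence
$$
\frac{\Sigma[x]}N\le\int_0^\infty a\,b\,dr-\int_0^\infty a\,q\,dr+\frac1{12}+\frac\pi2 .\tag{8}
$$

*Gains.* Lemma 6 gives
$$
\int_0^\infty a\,b\,dr\le\int_0^L\log\bigl(k\chi(e^s)\bigr)\,ds .\tag{9}
$$

*Ties.* Define $c(r):=\frac2\pi\int_1^Y\frac{\log y}{r^2+y^2}\,dy$, so that $\int_0^\infty c\,q\,dr=\int_0^Ls\,\chi(e^s)\,ds$. We compare $a$ with $c$ through
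$$
a_0(r):=\int_1^Y\frac r{r^2+y^2}\frac{dy}y .
$$
Let $\rho(u):=u_+-(u-L)_+$. Let $V_1$ satisfy $\mathbb P\{V_1>v\}=1/(1+e^{2v})$, and let $V_2$ have density $1/(\pi\cosh v)$. Both variables are centered, with variances $\pi^2/12$ and $\pi^2/4$. Substituting $r=e^u$ and $y=e^s$ gives
$$
r\,a_0(r)=\mathbb E\,\rho(u+V_1),\qquad r\,c(r)=\int_0^L\frac{s\,ds}{\pi\cosh(s-u)}\le\mathbb E\,\rho(u+V_2).
$$
For a centered $V$, the function $\varphi_V(u):=\mathbb E(u+V)_+-u_+$ is nonnegative and has integral $\mathbb EV^2/2$. Moreover, $\mathbb E\,\rho(u+V)=\rho(u)+\varphi_V(u)-\varphi_V(u-L)$. It follows that
$$
\int_0^\infty(c-a_0)_+\,dr\le\int_{\mathbb R}\bigl(\varphi_{V_2}(u)+\varphi_{V_1}(u-L)\bigr)\,du=\frac{\pi^2}6 .
$$
Since $a\ge0$, we have $(c-a)_+\le(c-a_0)_++\min\{c,a_0-a\}$. The bounds $c(r)\le LY/r^2$ and $a_0(r)-a(r)\le Lr/Z^2$ show that the minimum has integral at most
$$
\tfrac32L(Y/Z)^{2/3}=\tfrac32L^{-1/3}<1 .
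$$
Because $0\le q\le1$, we conclude that
$$
\int_0^\infty a\,q\,dr\ge\int_0^Ls\,\chi(e^s)\,ds-\frac{\pi^2}6-1 .\tag{10}
$$

*Conclusion.* For all $\chi,s>0$, we have $\log(k\chi)-s\chi\le\log(k/s)-1$. The integral of the right side over $s\in(0,L)$ is $L\log(k/L)\le k-L=-5$. Combining (8), (9), and (10) yields
$$
\frac{\Sigma[x]}N\le-5+\frac{\pi^2}6+1+\frac1{12}+\frac\pi2<0 .\qquad∎
$$

### Proof of Theorem 2

The projection $\Pi_G$ averages over each block and fixes the remaining coordinates, so it vanishes on $\mathcal K$. On each block, a vector $\delta\in\mathcal K$ satisfies $\delta_j-\delta_i=c\,(j-i)$ for some number $c$. The block contributes $c\,\Sigma[x]$ to $D[x,\delta]$ if $c\ge0$, and $|c|\,\Sigma[k+1-x]$ if $c<0$. Here $x$ is restricted to the block.

If $\delta\ne0$, at least one block has $c\neq0$. Lemma 7 then gives $D[x,\delta]<0$, and Lemma 1 gives recovery. A design with kernel $\mathcal K$ can be chosen with $p-\lfloor p/N\rfloor$ rows. ∎

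### Proof of Corollary 1

If $k\le\log p-4\log\log p$ and $p$ is large, then $N_k\le p$, and Theorem 2 applies. For the second claim, choose $b<2$ with $b^{1+\varepsilon}>2$. Then $b^{-k}p<1$ and, for large $p$, also $k\ge k_0$. Theorem 1 gives $\ker X=\{0\}$. ∎

### Proof of Corollary 2

For $z$ in the range of $X$, let $\mathcal M[z]$ be the nonempty set of minimizers of $\mathfrak h[\theta]$ subject to $X\theta=z$. We have $\mathcal M[tz]=t\mathcal M[z]$ for $t>0$. The solution sets of a linear program with fixed matrix and cost vector are Lipschitz in the right-hand side, in the Hausdorff distance, wherever they are nonempty (Mangasarian & Shiau, 1987). Hence $\mathcal M$ has some Lipschitz constant $C$.

Since recovery fails, there are $\theta^*\in\mathcal S_k$ and $\theta'\in\mathcal M[X\theta^*]$ with $\theta'\ne\theta^*$. Let $\hat\theta$ minimize the regularized criterion. Every element of $\mathcal M[X\hat\theta]$ is then a minimizer as well. One of them, say $\tilde\theta$, satisfies $\|\tilde\theta-t\theta'\|\le C\|X\|\,\|\hat\theta-t\theta^*\|$, where $\|X\|$ is the operator norm. Therefore
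$$
t\,\|\theta'-\theta^*\|\le\|\tilde\theta-t\theta^*\|+C\|X\|\,\|\hat\theta-t\theta^*\| .
$$
One of $\hat\theta$ and $\tilde\theta$ thus satisfies the claim with $c:=\|\theta'-\theta^*\|/(1+C\|X\|)$. ∎
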